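# The price of abstention in distributional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who may abstain must learn both the conditional distribution and the region where its entropy is large. We determine the statistical cost of the second task. Our result covers every kernel score (including the CRPS, the energy score and the squared error), compact convex classes of outcome laws, and Hölder smoothness of any order in a general integral probability metric. At a fixed rejection rate, the minimax excess risk equals the minimax forecasting risk plus two-point moduli of continuity of the entropy, up to at most a factor $\log n$. The covariates are bounded but have an arbitrary law, and most of them may be irrelevant. For the energy score we deduce sharp rates that are logarithmic in the number of covariates and free of the dimension of the outcome. These rates reveal a phase transition. With $d$ relevant covariates and smoothness $h$ in energy distance, abstention slows down when the outcome has fewer than $2+d/(2h)$ moments, while forecasting does not.

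## 1 Introduction

Distributional regression estimates the whole law of an outcome $Y$ given covariates $X$. Forecasts are assessed by proper scoring rules, usually the Continuous Ranked Probability Score (CRPS) for real outcomes and the energy score for vectors (Gneiting and Raftery, 2007). Minimax rates were obtained by Pic et al. (2023) for the CRPS, and Kunkel et al. (2026) study multivariate scores.

A reject option allows the forecaster to decline some cases. The idea goes back to Chow (1970). Rules with a prescribed rejection rate were analysed by Denis and Hebiri (2020) in classification and by Zaoui et al. (2020) in regression. Noskov et al. (2023) treat regression with a fixed rejection cost.

Dombry and Zaoui (2025) brought the reject option to distributional regression. They showed that the optimal rule thresholds the CRPS entropy of the conditional law, and they bounded the excess risk of a plug-in rule by its Wasserstein estimation error. For real outcomes, $d\ge2$ covariates and Wasserstein smoothness $h\le1$, this gives the rate $n^{-h/(2h+d)}$. They give no lower bound and leave high dimension open.

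Their approach does not identify what makes abstention hard. Wasserstein estimation becomes very slow when the outcome has many coordinates, and forecasting itself needs much less than Wasserstein smoothness. We show that the difficulty is governed by a question without covariates: how much can the entropies of two laws differ, if the laws are close both in the smoothness metric and in Hellinger distance?

Hellinger moduli describe the estimation of a single linear functional over a convex class (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019), and we build on that duality. Here the functional is nonlinear and must be ranked across all covariate values. Our modulus has two arguments and is evaluated at every spatial scale.

**Contributions.**

1. We characterize the minimax excess risk for all kernel scores (Theorem 1).
2. We give a procedure that attains the upper bound. It splits the score into pieces and averages each piece at its own spatial scale. It needs no unlabeled data and no design density.
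3. We derive sharp rates for high-dimensional covariates and outcomes (Theorem 2), using a dimension-free interpolation inequality for the energy distance.
4. We show that abstention cannot be learned uniformly on the standard class of Pic et al. (2023), although forecasting can (Corollary 1).

**Outline of the paper.** Section 2 presents the framework and the procedure. Section 3 states the guarantees. All proofs are in the supplementary material.

**Notations.** We write $Pf=\int f\,dP$ and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Wasserstein distance of order one is $W_1$. The class $\Sigma(h,L)$ consists of the $C^{k}$ functions on $\mathbb R^d$, $k=\lceil h\rceil-1$, whose derivatives of order $k$ are $(h-k)$-Hölder with constant $L$. Positive constants $c,C$ may change from line to line. Procedures may be randomized.

## 2 General framework

### 2.1 Kernel scores

Let $\mathcal Y$ be a Polish space and $\phi$ a Borel map from $\mathcal Y$ to a separable Hilbert space $\mathcal H$. Put $\mu_P=P\phi$. The kernel score of a forecast $A$ is $S(A,y)=|\mu_A-\phi(y)|^2$. Its mean under $P$ is $\mathrm{Ent}(P)+\mathrm{Div}(A,P)$, where
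$$\mathrm{Ent}(P)=P|\phi|^2-|\mu_P|^2,\qquad \mathrm{Div}(A,P)=|\mu_A-\mu_P|^2 .$$
The entropy is concave and quadratic, and
$$\mathrm{Ent}(P)-\mathrm{Ent}(Q)=(P-Q)\,S\big(\tfrac{P+Q}2,\cdot\big).\tag{1}$$

The choice $\phi(y)=y$ gives the squared error, and indicator vectors give the Brier score. On $\mathbb R^q$, Schoenberg's embedding provides $\phi$ with $\phi(0)=0$ and $|\phi(y)-\phi(y')|^2=|y-y'|$. This gives the energy score, which is the CRPS when $q=1$. We then call $\mathrm{Div}^{1/2}$ the energy distance.

### 2.2 Fixed rejection rate

Let $F^*_x$ be the law of $Y$ given $X=x$, and set $e(x)=\mathrm{Ent}(F_x^*)$. A predictor with reject option $\Gamma$ consists of forecasts $A_x$ and a possibly randomized acceptance indicator $a(x)$. Its rejection rate and risk are
$$r(\Gamma)=1-\mathbb E\,a(X),\qquad \mathcal R_\lambda(\Gamma)=\mathbb E[a(X)S(A_X,Y)]+\lambda r(\Gamma).$$

Fix $\varepsilon\in(0,1)$ and let $\lambda_\varepsilon$ be the lower $(1-\varepsilon)$-quantile of $e(X)$. The optimal rule forecasts $F_x^*$. Its indicator $a^*$ equals $1$ on $\{e<\lambda_\varepsilon\}$ and $0$ on $\{e>\lambda_\varepsilon\}$, with ties randomized so that the rejection rate is $\varepsilon$. We use the excess risk of Dombry and Zaoui (2025). By conditioning on $X$, it equals
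$$\mathcal E(\Gamma):=\mathcal R_{\lambda_\varepsilon}(\Gamma)-\inf\mathcal R_{\lambda_\varepsilon}=\mathbb E[a\,\mathrm{Div}(A_X,F_X^*)]+\mathbb E[(a-a^*)(e-\lambda_\varepsilon)].\tag{2}$$
Both integrands are nonnegative.

### 2.3 The model and its modulus

Let $\mathcal P$ be a set of laws on $\mathcal Y$ and $\mathcal U$ a set of functions on $\mathcal Y$. Smoothness is measured by
$$\|P-Q\|=\sup_{u\in\mathcal U}|Pu-Qu|.$$
This includes the Wasserstein, energy, Kolmogorov and total variation distances.

**Assumption 1.** The set $\mathcal P$ is convex and weakly compact, and for some $M\ge1$:

- (i) $P\mapsto Pf$ is finite and continuous on $\mathcal P$ for $f\in\mathcal U$, for $f=|\phi|^2$, and for $f=\langle v,\phi\rangle$ with $v\in\mathcal H$;
- (ii) $P|\phi|^2\le M$ and $\|P-Q\|\le M$ for all $P,Q\in\mathcal P$;
- (iii) there are $P_-,P_+\in\mathcal P$ with $\mathrm{Ent}(P_+)-\mathrm{Ent}(P_-)\ge1/M$.

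Condition (iii) only excludes a constant entropy.

Fix $h,L>0$. A measurable map $F:\mathbb R^d\to\mathcal P$ is *smooth* if $z\mapsto F_zu$ belongs to $\Sigma(h,L)$ for every $u\in\mathcal U$. For $h\le1$ this means $\|F_z-F_{z'}\|\le L|z-z'|^h$.

The model $\mathcal M(d,D)$ contains all laws of $(X,Y)$ such that $X\in[0,1]^D$ and $F_x^*=F_{x_V}$, for some smooth $F$ and some set $V$ of $d$ coordinates. For procedures based on $n$ independent observations, define
$$\mathfrak E_n=\inf_{\hat\Gamma}\sup_{\mathcal M(d,D)}\mathbb E\,\mathcal E(\hat\Gamma),\qquad \Delta_n=\inf_{\hat F}\sup_{\mathcal M(d,d)}\mathbb E\,\mathrm{Div}(\hat F_X,F_X^*).$$
Thus $\Delta_n$ is the minimax risk of ordinary forecasting when the relevant coordinates are known.

Projection onto the closure of the convex set $\{\mu_P:P\in\mathcal P\}$ does not increase the loss. Hence $\Delta_n$ is unchanged if we allow arbitrary $\mathcal H$-valued estimates. It is also unchanged if we require forecasts in a countable set $\mathcal A\subset\mathcal P$ with dense embeddings.

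The *entropy modulus* is
$$\omega(s,t)=\sup\big\{\mathrm{Ent}(P)-\mathrm{Ent}(Q):\ P,Q\in\mathcal P,\ \|P-Q\|\le s,\ \mathrm{Hel}^2(P,Q)\le t\big\}.$$
For $0\le j\le J=\lfloor d^{-1}\log_2n\rfloor$, put
$$s_j=2^{-jh},\quad t_j=\frac{2^{jd}}n,\quad \omega_j=\omega(s_j,t_j),\qquad \tau=\frac{\log(2D)}n,\quad\omega_*=\omega(1,\tau).$$
On a cube of side $2^{-j}$, smoothness permits a perturbation of size $s_j$, and about $1/t_j$ observations are available to detect it.

Throughout, Assumption 1 holds, $n\ge4$ and $\tau\le1$. Unless stated otherwise, constants depend only on $(d,h,L,M,\varepsilon)$.

### 2.4 Data-driven procedure

The first ingredient replaces the score by a function whose bias and variance are both controlled by the modulus.

**Proposition 1.** For $A\in\mathcal P$ and $s,t>0$, there is a bounded continuous function $g=g_{A,s,t}$ such that, for all $P,Q,R\in\mathcal P$ with $\|P-Q\|\le s$,
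$$|(P-Q)(S(A,\cdot)-g)|\le16\,\omega(s,t),\qquad \sqrt{t\,Rg^2}\le16\,\omega(s,t).$$

The second ingredient is a system of local weights that works for any design. Let $n'=\lfloor n/4\rfloor$.

**Proposition 2.** Let $Z,Z_1,\dots,Z_{n'}$ be i.i.d. in $[0,1]^d$ and let $0\le j\le J$. There are an integer $K\ge0$ and weights $w_i=w_{ji}(Z)$, computed from these points alone, such that:

- (i) $\mathbb E(1+K)^{-1/2}\le C\sqrt{t_j}$ and $\mathbb E(1+K)^{-1}\le Ct_j\log(2/t_j)$;
- (ii) $\sum_iw_i^2\le C/(1+K)$, and all weights vanish if $K=0$;
- (iii) if $K\ge1$ and $F$ is smooth, then $\sum_iw_iF_{Z_i}-F_Z=\beta(P-Q)$, where $1\le\beta\le C$, $P,Q\in\mathcal P$ and $\|P-Q\|\le C_0s_j$ for a constant $C_0\ge M$.

Write $g_{A,j}=g_{A,\,2^hC_0s_j,\,t_j}$, and take four disjoint subsamples of size $n'$. Steps 1–3 are run for every set $V$ of $d$ coordinates, with covariate $z=x_V$.

**Step 1: forecast.** On the first subsample, fit $z\mapsto A_z\in\mathcal A$ by a method whose worst-case risk over $\mathcal M(d,d)$ is at most $\Delta_{n'}+1/n$.

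**Step 2: estimate the loss.** On the second subsample, with $A=A_z$, compute
$$\hat e(z)=P_-\big(S(A,\cdot)-g_{A,0}\big)+\sum_{j=0}^{J-1}\sum_iw_{ji}(z)\,(g_{A,j}-g_{A,j+1})(Y_i).\tag{3}$$

**Step 3: calibrate.** Give every point an independent uniform mark $\zeta$ and order the pairs $(\hat e,\zeta)$ lexicographically. Accept a point if its pair does not exceed the $\lceil(1-\varepsilon)n'\rceil$-th smallest pair of the third subsample. This defines $\Gamma_V=(A^V,a_V)$.

**Step 4: select.** Put
$$\tilde S(A,y)=g_{A,M,\tau}(y)+P_-\big(S(A,\cdot)-g_{A,M,\tau}\big).$$
Let $B\ge3$ be the least odd integer with $2^B\ge\binom Dd$. Cut the fourth subsample into $B$ blocks of size $\lfloor n'/B\rfloor$. Let $\hat{\mathcal L}_V$ be the median of the block averages of $a_V(X_i)\tilde S(A^V_{X_i},Y_i)$. The output $\hat\Gamma_\varepsilon$ is a predictor $\Gamma_V$ that minimizes $\hat{\mathcal L}_V$. If $B>n'$, choose any $V$.

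Rejecting according to an estimated loss is standard; see Zaoui et al. (2020). The new feature of (3) is that each piece of the loss has its own bandwidth. Step 4 uses the median-of-means device of Nemirovsky and Yudin (1983).

## 3 Statistical guarantees

The rejection rate is controlled whether or not the model is correct.

**Proposition 3.** For every law of $(X,Y)$ on $[0,1]^D\times\mathcal Y$,
$$\mathbb E|r(\hat\Gamma_\varepsilon)-\varepsilon|\le\mathbb E\max_V|r(\Gamma_V)-\varepsilon|\le C\sqrt\tau .$$

### 3.1 Characterization of the minimax risk

**Theorem 1.** Under Assumption 1,
$$c\Big(\Delta_n+\omega_*+\max_{0\le j\le J}\omega_j\Big)\ \le\ \mathfrak E_n\ \le\ C\Big(\Delta_n+\omega_*+\sum_{j=0}^J\omega_j\Big).$$
The predictor $\hat\Gamma_\varepsilon$ attains the upper bound. The lower bound $c(\omega_*+\max_j\omega_j)$ still holds if the law of $X$ is known and $e(X)$ is required to have a continuous distribution.

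The three terms are the costs of forecasting, of finding the relevant covariates, and of locating the rejection region. The two sides differ by at most a factor of order $\log n$, so the theorem always determines the polynomial exponent. They agree up to constants when $\omega_j$ decays geometrically away from its peak. By the last assertion, no amount of unlabeled data removes the modulus terms.

### 3.2 Rates of convergence for the CRPS and the energy score

Let $S$ be the energy score on $\mathbb R^q$. For $p>1$, put
$$\mathcal P_p=\{P:P|y|^p\le1\},\qquad \kappa=\min(1/2,\,1-1/p).$$
Here $\mathrm{Ent}(P)=P|y|-|\mu_P|^2$. The energy distance controls the second term directly. The next inequality handles the first.

**Proposition 4.** Let $b\ge1$, let $P,Q$ have finite moments of order $b$, and put $\nu=P-Q$. Then
$$\Big|\int|y|\,d\nu\Big|\le C_b\,\mathrm{Div}(P,Q)^{\frac{b-1}{2b-1}}\Big(\int|y|^b\,d|\nu|\Big)^{\frac1{2b-1}},$$
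where $C_b$ depends only on $b$.

**Theorem 2.** The following hold with constants that depend only on $(d,h,L,p,\varepsilon)$, and in particular not on $D$ or $q$.

(i) *Wasserstein smoothness.* If $\mathcal P=\mathcal P_p$ and $\|\cdot\|=W_1$, then
$$\mathfrak E_n\asymp n^{-\frac{\kappa h}{h+\kappa d}}+\Big(\frac{\log 2D}n\Big)^\kappa .$$

(ii) *Energy-distance smoothness.* If $\mathcal P=\mathcal P_p$, $\|\cdot\|=\mathrm{Div}^{1/2}$ and $p\ne p^*:=2+d/(2h)$, then
$$\mathfrak E_n\asymp n^{-\gamma}+\Big(\frac{\log2D}n\Big)^\kappa,\qquad \gamma=\begin{cases}\dfrac h{2h+d},&p\ge p^*,\\[3mm] \dfrac{2h(p-1)}{2hp+d(2p-1)},&p<p^*.\end{cases}$$
At $p=p^*$ the same holds up to a factor $\log n$. For every $p>1$, $\Delta_n\le Cn^{-2h/(2h+d)}\log n$.

(iii) *Gaussian-kernel smoothness.* Let $S$ be the CRPS, $\mathcal P$ the set of all laws on $[-1,1]$, and $\|\cdot\|$ the maximum mean discrepancy of the kernel $\exp(-(y-y')^2/2)$. Then, for large $n$,
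$$\mathfrak E_n\asymp\frac{\log\log n}{\log n}+\Big(\frac{\log 2D}n\Big)^{1/2}.$$

Part (i) shows that the rate $n^{-h/(2h+d)}$ of Dombry and Zaoui (2025) is optimal. With two moments, it is attainable for all $d$ and $h$ and in every outcome dimension.

Part (ii) separates abstaining from forecasting. With ten relevant covariates and Lipschitz smoothness, the exponent $h/(2h+d)$ requires seven moments. The forecasting bound does not deteriorate as $p$ decreases.

Part (iii) concerns the kind of smoothness assumed in the analysis of distributional random forests (Ćevid et al., 2022). On its own, it gives no polynomial rate for the CRPS with reject option.

**Corollary 1.** Let $S$ be the CRPS and $h\le1$. Consider all laws with $X\in[0,1]^d$, $\mathrm{Ent}(F_x^*)\le1$ and $\mathrm{Div}(F_x^*,F_{x'}^*)^{1/2}\le L|x-x'|^h$. The minimax excess risk over this class is bounded below by a positive constant that does not depend on $n$.

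On this same class, Pic et al. (2023) proved that the minimax forecasting rate is $n^{-2h/(2h+d)}$.

## 4 Conclusion and perspectives

For kernel scores, the cost of learning when to abstain reduces to an extremal problem for two outcome laws. Solving that problem gives sharp high-dimensional rates and shows how the tails of the outcome affect rejection.

The theorem leaves a logarithmic gap when many scales contribute equally. It does not cover margin conditions or non-kernel scores such as the logarithmic score. The procedure enumerates coordinate sets and obtains its functions $g$ by duality, so we make no claim of computational efficiency.

# Supplementary material

## A Technical lemmas

**Lemma 1.**

- (a) For $\beta\ge1$, $\omega(\beta s,\beta t)\le\beta\,\omega(s,t)$.
- (b) Let $P,Q\in\mathcal P$ and $\eta=\mathrm{Ent}(P)-\mathrm{Ent}(Q)>0$. For $|\theta|\le1$, put $R_\theta=\frac{2+\theta}8P+\frac{6-\theta}8Q$. Then
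$$\frac{d}{d\theta}\mathrm{Ent}(R_\theta)\ge\frac\eta8,\qquad \mathrm{Hel}^2(R_\theta,R_{\theta'})\le\mathrm{KL}(R_\theta,R_{\theta'})\le\frac{(\theta-\theta')^2}4\mathrm{Hel}^2(P,Q).$$
- (c) For $t\le1$, $\omega(1,t)\ge\sqrt t/(8M^2)$. In particular, $\omega(s,t)>0$ for all $s,t>0$.

*Proof.* (a) Replace $P$ by $Q+(P-Q)/\beta$. Use the convexity of $\mathrm{Hel}^2$ and the concavity of the entropy.

(b) The concave quadratic $u\mapsto\mathrm{Ent}(Q+u(P-Q))$ has derivative $\eta$ at $1/2$, hence at least $\eta$ on $[0,1/2]$. For the second claim, use $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$, the bound $R_{\theta'}\ge(P+Q)/8$, and
$$\int\frac{(dP-dQ)^2}{dP+dQ}\le2\,\mathrm{Hel}^2(P,Q).\tag{4}$$

(c) Apply (b) to $(P_+,P_-)$ with $\theta=\sqrt t/M$ and $\theta'=0$. Positivity then follows from (a). ∎

**Lemma 2** (Fan, 1953). Let $\mathcal Z$ be a compact convex set and $\mathcal G$ a convex set. Suppose that the real function $\Phi(g,z)$ is convex in $g$, and concave and continuous in $z$. Then $\inf_g\max_z\Phi=\max_z\inf_g\Phi$.

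**Lemma 3.** If $P,Q\in\mathcal P_p$, $\mathrm{Hel}^2(P,Q)\le t$ and $0\le b\le p$, then
$$\int|y|^b\,d|P-Q|\le2\,t^{\min(1/2,\,1-b/p)}.$$

*Proof.* Put $\bar P=(P+Q)/2$ and write $P-Q=2\xi\bar P$. Then $|\xi|\le1$, and $\bar P\xi^2\le t$ by (4). Apply Hölder's inequality, with exponent $\min(2,p/b)$ for $|y|^b$. The conjugate exponent is at least $2$, which gives the bound. ∎

## B Proof of Section 2

*Proof of Proposition 1.* The minimax step adapts the argument of Polyanskiy and Wu (2019). Let $\mathcal Z$ be the compact convex set of triples $(P,Q,R)\in\mathcal P^3$ with $\|P-Q\|\le s$. For bounded continuous $g$, set
$$\Phi(g;P,Q,R)=(P-Q)(S(A,\cdot)-g)+\sqrt{t\,Rg^2}.$$
By symmetry in $P$ and $Q$, the maximum of $\Phi$ over $\mathcal Z$ is the sum of the suprema of the two quantities to be bounded. By Lemma 2 and Lemma 1(c), it suffices to show that $\inf_g\Phi\le15\,\omega(s,t)$ for each triple.

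If $(P-Q)g>\sqrt{t\,Rg^2}$ for some $g$, scaling $g$ shows that the infimum is $-\infty$. Otherwise, the Riesz representation theorem in $L^2(R)$ gives $P-Q=\xi R$ with $R\xi^2\le t$, because bounded continuous functions determine signed measures.

In this second case take $g=0$. We must bound $\Lambda(A)$, where $\Lambda(W)=(P-Q)S(W,\cdot)$. The map $\Lambda$ is affine, since the constant $|\mu_W|^2$ integrates to zero. For $W\in\mathcal P$, put
$$P_W=\frac{P+R+W}3,\qquad Q_W=\frac{Q+R+W}3 .$$
Then $\|P_W-Q_W\|\le s$. Both laws are at least $R/3$, so $\mathrm{Hel}^2(P_W,Q_W)\le R\xi^2/12\le t$. Therefore $\eta_W=\mathrm{Ent}(P_W)-\mathrm{Ent}(Q_W)$ satisfies $|\eta_W|\le\omega(s,t)$.

With $\bar P=(P+Q)/2$, identity (1) gives
$$9\eta_W=\Lambda(\bar P)+\Lambda(R)+\Lambda(W).$$
Using this for $W=A$, $R$ and $\bar P$, we obtain
$$\Lambda(A)=9\eta_A-3\eta_R-3\eta_{\bar P}\le15\,\omega(s,t).\qquad∎$$

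*Proof of Proposition 2.* Partition $[0,1]^d$ into $2^{jd}$ cubes of side $2^{-j}$. Let $v(z)\in\mathbb R^\ell$ list the monomials of degree at most $\lceil h\rceil-1$.

Call a set $I$ of at most $\ell$ sample indices *representing* if its points lie in the cube of $Z$ and
$$v(Z)=\sum_{i\in I}c_iv(Z_i)\quad\text{for some }|c_i|\le1 .$$
Let $K$ be the largest number of pairwise disjoint representing sets. If $K\ge1$, let $w$ be the average of the $K$ coefficient vectors. To make this measurable, take the first maximal family in a fixed order and the coefficients of least Euclidean norm. Then
$$|w_i|\le1/K,\qquad \sum_i|w_i|\le\ell,\qquad \sum_iw_iv(Z_i)=v(Z).$$
If $K=0$, put $w=0$. This proves (ii).

For (iii), Taylor's formula gives $|\sum_iw_iF_{Z_i}u-F_Zu|\le Cs_j$ for every $u\in\mathcal U$. The weights sum to one. So we may take $\beta=\sum_iw_i^+=1+\sum_iw_i^-$ and
$$P=\beta^{-1}\sum_iw_i^+F_{Z_i},\qquad Q=\beta^{-1}\Big(F_Z+\sum_iw_i^-F_{Z_i}\Big).$$

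For (i), we use barycentric spanners (Awerbuch and Kleinberg, 2008). Any finite family in $\mathbb R^\ell$ contains at most $\ell$ vectors that represent all its members with coefficients in $[-1,1]$. Indeed, choose from the family a basis of its span with maximal volume, and apply Cramer's rule.

Consider all $n'+1$ points together. In each cube, remove such a spanner from the remaining points, and do this $k$ times. At most $k\ell2^{jd}$ points are removed, and every remaining point has $k$ disjoint representing sets among the others. By exchangeability,
$$\mathbb P(1+K\le k)\le\frac{k\ell2^{jd}}{n'+1}\le4\ell kt_j .$$
Integrating this tail bound proves (i). ∎

## C Proof of Section 3

*Proof of Proposition 3.* Given the first two subsamples, $1-r(\Gamma_V)$ is distributed as the $\lceil(1-\varepsilon)n'\rceil$-th order statistic of $n'$ uniform variables. The Dvoretzky–Kiefer–Wolfowitz inequality gives
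$$\mathbb P\big(|r(\Gamma_V)-\varepsilon|>u+1/n'\big)\le2\exp(-2n'u^2).$$
Take a union bound over at most $D^d$ sets and integrate. ∎

### Proof of Theorem 1: upper bound

**Step 1. The loss estimate.** Let $V$ be the true coordinate set, $Z=X_V$ the test covariate and $A=A_Z$. With $f_j=g_{A,j}-g_{A,j+1}$,
$$F_ZS(A,\cdot)=F_Z\big(S(A,\cdot)-g_{A,0}\big)+\sum_{j<J}F_Zf_j+F_Zg_{A,J}.$$
We compare this with (3), using Proposition 1 and Lemma 1(a). The first terms differ by at most $C\omega_0$, since $\|F_Z-P_-\|\le M\le C_0$. The last term is at most $C\omega_J$ in absolute value, since $t_J>2^{-d}$.

Put $\omega_j'=\omega_j+\omega_{j+1}$. For all $P,Q,R\in\mathcal P$ with $\|P-Q\|\le C_0s_j$,
$$|(P-Q)f_j|\le C\omega_j',\qquad (Rf_j^2)^{1/2}\le C\omega_j't_j^{-1/2}.$$
Condition on the fitted forecaster, on $Z$, and on the covariates of the second subsample. If $K\ge1$, Proposition 2 shows that $\sum_iw_{ji}f_j(Y_i)$ estimates $F_Zf_j$ with bias at most $C\omega_j'$ and standard deviation at most $C\omega_j'(t_j(1+K))^{-1/2}$. If $K=0$, the error is $|F_Zf_j|\le C\omega_j't_j^{-1/2}$.

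By Proposition 2(i), the expected absolute error at level $j$ is at most $C\omega_j'$. Since $F_ZS(A,\cdot)=e(X)+\mathrm{Div}(A,F_Z)$, summing over $j$ gives
$$\mathbb E|\hat e-e|\le\Delta_{n'}+\frac1n+C\sum_j\omega_j.\tag{5}$$

**Step 2. Thresholding.** Condition on the training data. Let $\tilde a$ accept exactly the lowest $1-\varepsilon$ of the distribution of $(\hat e,\zeta)$. It minimizes $\mathbb E[a\hat e]$ among indicators with mean $1-\varepsilon$, so
$$\mathbb E[(\tilde a-a^*)(e-\lambda_\varepsilon)]\le\mathbb E[(\tilde a-a^*)(e-\hat e)]\le\mathbb E|e-\hat e|.$$
The acceptance sets of $\tilde a$ and $a_V$ are nested, so $\mathbb E|a_V-\tilde a|=|r(\Gamma_V)-\varepsilon|$. Also $|e-\lambda_\varepsilon|\le M$. Combining (2), (5) and Proposition 3, we get
$$\mathbb E\,\mathcal E(\Gamma_V)\le2\Delta_{n'}+C\sum_j\omega_j+C\sqrt\tau.\tag{6}$$

**Step 3. Selection.** Lemma 1(c) gives $\sqrt\tau\le C\omega_*$. If $B>n'$, then $\omega_*\ge c$ and the upper bound is trivial, as $\mathcal E(\hat\Gamma_\varepsilon)\le5M$. So assume $B\le n'$.

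By Proposition 1, for all $A,R\in\mathcal P$,
$$|R\tilde S(A,\cdot)-RS(A,\cdot)|\le C\omega_*,\qquad \big(R\tilde S(A,\cdot)^2\big)^{1/2}\le4M+\frac{C\omega_*}{\sqrt\tau}\le\frac{C\omega_*}{\sqrt\tau}.$$
Condition on the first three subsamples. For each coordinate set $U$, put $\mathcal L_U=\mathbb E[a_U(X)S(A^U_X,Y)]$. Each block average estimates $\mathcal L_U$ with bias at most $C\omega_*$. Since $B\le Cn\tau$, its standard deviation is at most $C_1\omega_*$ for a constant $C_1$.

Let $u\ge1$. If the median deviates from the common mean by more than $uC_1\omega_*$, then at least half of the blocks do. By Chebyshev's inequality and independence, this has probability at most $(2/u)^B$. A union bound over $U$ gives $(4/u)^B$. Integrating over $u\ge4$ yields
$$\mathbb E\max_U|\hat{\mathcal L}_U-\mathcal L_U|\le C\omega_* .$$
Finally,
$$\mathcal E(\hat\Gamma_\varepsilon)\le\mathcal E(\Gamma_V)+2\max_U|\hat{\mathcal L}_U-\mathcal L_U|+2M\max_U|r(\Gamma_U)-\varepsilon|.$$
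With (6) and Proposition 3, this proves the upper bound with $\Delta_{n'}$ in place of $\Delta_n$. Inequality (7) below shows that $\Delta_{n'}\le C\Delta_n$. ∎

### Proof of Theorem 1: lower bound

In Steps 1 and 3, the coordinates beyond the first $d$ are set to zero. In each step, $\rho>0$ is a sufficiently small constant.

**Step 1. The term $\omega_j$.** We use Assouad's method. Choose $P,Q$ admissible for $\omega_j$ with entropy difference $\eta\ge\omega_j/2$, and form $R_\theta$ as in Lemma 1(b).

Let $k=2^{jd}$. Place $2k+2$ disjoint open balls of radius $2^{-j-3}$ in $[0,1]^d$, with centres $z_l$. Let $\psi$ be a $C^\infty$ radial function supported on the unit ball and decreasing strictly from $1$ to $0$ there. For signs $\sigma_l$, put
$$\theta(z)=\rho\sum_l\sigma_l\,\psi\big(2^{j+3}(z-z_l)\big),\qquad F_z=R_{\theta(z)}.$$
For $u\in\mathcal U$, the Hölder constant of $z\mapsto F_zu$ is at most $C\rho2^{jh}s_j\le L$. So $F$ is smooth.

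Let $\pi=\min(\varepsilon,1-\varepsilon)$, and choose the signs and the design as follows.

- Group $2k$ balls into pairs. The two balls of a pair have opposite signs, and each has mass $\pi/(2k)$.
- Give the remaining two balls the fixed signs $+$ and $-$, with masses $\varepsilon-\pi/2$ and $1-\varepsilon-\pi/2$.
- Within each ball, distribute $X$ so that $|\theta(X)|$ is uniform on $(0,\rho)$.

The design does not depend on the signs. For every choice of signs, $e(X)$ has a continuous distribution and $\lambda_\varepsilon=\mathrm{Ent}(R_0)$. The optimal rule accepts exactly where $\theta<0$. By (2) and Lemma 1(b), a wrong decision at $z$ costs at least $\eta|\theta(z)|/8$.

Flipping the signs of one pair gives a Kullback–Leibler divergence of at most $n(\pi/k)\rho^2t_j\le\rho^2$ between the sample laws. By Pinsker's inequality, their total variation distance is at most $1/2$. Under independent uniform signs for the pairs, the decision at any point of a paired ball is therefore wrong with probability at least $1/4$. Hence
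$$\mathfrak E_n\ge\pi\rho\eta/64\ge c\,\omega_j .$$

**Step 2. The term $\omega_*$.** If $D\le3$, then $\omega_*\le2\omega_0$ and Step 1 suffices. Let $D\ge4$, and choose $P,Q$ admissible for $\omega_*$ with $\eta\ge\omega_*/2$.

Let $X$ be uniform on $[0,1]^D$. For $v=1,\dots,D$, consider the hypothesis
$$F_x^*=R_{\rho\sin(x_v-1+\varepsilon)},$$
and denote its excess risk by $\mathcal E_v$. Each hypothesis lies in the model and has a continuous entropy distribution. Its optimal rule accepts where $x_v<1-\varepsilon$.

For $v\ne v'$, consider the event that $X_v<1-\varepsilon-\pi/2$ and $X_{v'}>1-\varepsilon+\pi/2$. It has probability at least $\pi^2/4$. On this event, either decision costs at least $c\eta$ under one of the two hypotheses. Thus $\mathcal E_v(\Gamma)+\mathcal E_{v'}(\Gamma)\ge c\eta$ for every $\Gamma$.

The pairwise divergences of the sample laws are at most $n\rho^2\tau=\rho^2\log(2D)$. By Fano's inequality, the estimator $\arg\min_v\mathcal E_v(\hat\Gamma)$ errs with probability at least $1/4$ under some hypothesis. When it errs, the excess risk is at least $c\eta/2$. Hence $\mathfrak E_n\ge c\,\omega_*$.

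The design is fixed within each of Steps 1 and 2, which proves the last assertion of the theorem.

**Step 3. The term $\Delta_n$.** We show that
$$\Delta_n\le\Delta_{n'}\le C\min(\mathfrak E_n,\Delta_n).\tag{7}$$
The first inequality is clear.

Take $C^\infty$ functions $\chi,\chi'$ with values in $[0,1]$ and disjoint compact supports. Require $\chi=1$ on $[0,1/2]^d$ and $\chi'(\mathbf 1)=1$, where $\mathbf 1=(1,\dots,1)$. Given a law of $(Z,Y)$ in $\mathcal M(d,d)$ with smooth map $F$, define
$$F'_z=P_-+\rho\chi(z)(F_{2z}-P_-)+\rho'\chi'(z)(P_+-P_-)\in\mathcal P .$$

For $u\in\mathcal U$, the function $z\mapsto(F_{2z}-P_-)u$ is bounded by $M$ and lies in $\Sigma(h,2^hL)$. Its derivatives up to order $\lceil h\rceil-1$ are therefore bounded by $C$. By the product rule, $F'$ is smooth when the constants $\rho,\rho'$ are small.

Concavity gives $\mathrm{Ent}(F'_{\mathbf 1})\ge\mathrm{Ent}(P_-)+\rho'/M$. On $[0,1/2]^d$,
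$$\mathrm{Ent}(F_z')\le F_z'S(P_-,\cdot)\le\mathrm{Ent}(P_-)+4M\rho .$$
Taking $\rho\le\rho'/(8M^2)$ leaves an entropy gap of at least $\rho'/(2M)$.

Let the new covariate be $Z/2$ with probability $(1-\varepsilon)/8$, and $\mathbf 1$ otherwise. In the new model, $\lambda_\varepsilon=\mathrm{Ent}(F'_{\mathbf 1})$. An observation at $\mathbf 1$ can be simulated without data. An observation at $Z/2$ uses one original pair: keep $Y$ with probability $\rho$, and otherwise draw from $P_-$.

By Markov's inequality, $n$ new observations need at most $n'$ original ones with probability at least $1/2$. Simulate conditionally on this event. This at most doubles any nonnegative expected loss.

Run a procedure $\hat\Gamma$ on the simulated sample, and estimate $\mu_{F_z}$ as follows.

- If $\hat\Gamma$ issues $A$ at $z/2$, use $\mu_{P_-}+(\mu_A-\mu_{P_-})/\rho$. The squared error is $\mathrm{Div}(A,F'_{z/2})/\rho^2$.
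- If it rejects, use $\mu_{P_-}$. The squared error is at most $4M$, while (2) charges at least $\rho'/(2M)$ for this rejection.

The integrated squared error is thus at most $C\,\mathcal E(\hat\Gamma)$, and $\Delta_{n'}\le C\mathfrak E_n$. Applying the same reduction to an ordinary forecaster gives $\Delta_{n'}\le C\Delta_n$. This proves (7) and completes the proof of Theorem 1. ∎

### Proof of Proposition 4

With $c_0=1/(2\sqrt\pi)$,
$$|y|=c_0\int_0^\infty\big(1-e^{-u|y|^2}\big)u^{-3/2}\,du.\tag{8}$$
Put $G(u)=\int e^{-u|y|^2}d\nu$. The Gaussian kernel is positive definite, so Cauchy–Schwarz applied to $\nu$ and $\delta_0$ gives
$$G(u)^2\le\iint e^{-u|y-y'|^2}d\nu\,d\nu .$$
Since $\mathrm{Div}(P,Q)=-\frac12\iint|y-y'|\,d\nu\,d\nu$ and $\nu$ has mass zero, (8) yields
$$\int_0^\infty G(u)^2u^{-3/2}du\le\frac2{c_0}\mathrm{Div}(P,Q).\tag{9}$$

Choose a bounded function $\chi$, equal to $1$ on $(0,1/2)$ and $0$ on $(1,\infty)$, such that
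$$\int_0^1\chi(u)u^{l-3/2}du=0\qquad\text{for }l=1,\dots,\lceil b\rceil .$$
On $[1/2,1]$ one can take a linear combination of these powers, as their Gram matrix is invertible. Define
$$\Psi(z)=c_0\int_0^1\chi(u)\big(1-e^{-uz^2}\big)u^{-3/2}du .$$
By (8), $|\Psi(z)|\le C_bz$ for all $z\ge0$. For $z\le1$, expanding the exponential gives $|\Psi(z)|\le C_bz^{2\lceil b\rceil+2}$. Hence $|\Psi(z)|\le C_bz^b$ for all $z\ge0$.

For every $T>0$, a change of variables in (8) gives
$$|y|=T\,\Psi(|y|/T)+c_0\int_{1/(2T^2)}^\infty\big(1-\chi(uT^2)\big)\big(1-e^{-u|y|^2}\big)u^{-3/2}du .$$
Integrate against $\nu$, and apply Cauchy–Schwarz and (9) to the second term. We obtain
$$\Big|\int|y|\,d\nu\Big|\le C_b\Big(T^{1-b}\int|y|^b\,d|\nu|+\sqrt{T\,\mathrm{Div}(P,Q)}\Big).$$
Optimizing over $T$ proves the claim. ∎

### Proof of Theorem 2

Assumption 1 holds with $M=4$ in all three cases. Indeed, $\mathcal P$ is weakly compact, and continuous functions of at most linear growth are uniformly integrable over it. Take $P_-=\delta_0$ and $P_+=(\delta_0+\delta_{y_0})/2$ for a unit vector $y_0$. For the energy distance, take $\mathcal U=\{\langle v,\phi\rangle:|v|\le1\}$. Below, $s,t\in(0,1]$ and $\nu=P-Q$.

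**Step 1. Forecasting.** Estimate $\mu_{F_Z}$ by $\sum_iw_{ji}\phi(Y_i)$. Proposition 2 gives, for each $j$,
$$\Delta_n\le C\sup\{\mathrm{Div}(P,Q):\|P-Q\|\le C_0s_j\}+Ct_j\log(2/t_j).\tag{10}$$
Applying Jensen's inequality to a coupling shows that $\mathrm{Div}\le W_1$. With $2^j\asymp n^{1/(2h+d)}$, we get $\Delta_n\le Cn^{-h/(2h+d)}$ in case (i) and $\Delta_n\le Cn^{-2h/(2h+d)}\log n$ in case (ii). Both are dominated by the claimed rates.

**Step 2. Upper bounds on the modulus.** Lemma 3 with $b=1/2$ gives $|\mu_P-\mu_Q|\le2\sqrt t$. Since $|\mu_P|,|\mu_Q|\le1$,
$$|\mathrm{Ent}(P)-\mathrm{Ent}(Q)|\le\Big|\int|y|\,d\nu\Big|+4\min\big(\mathrm{Div}(P,Q)^{1/2},\sqrt t\big).$$
Lemma 3 with $b=1$ then gives $\omega(s,t)\le Ct^\kappa$.

In case (i) we also have $\omega(s,t)\le s$, by (1) and because $S(A,\cdot)$ is $1$-Lipschitz.

In case (ii), apply Proposition 4 and Lemma 3 with $b=p$, and also with $b=p/2$ when $p\ge2$. This gives the upper bounds in
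$$\omega(s,t)\asymp\begin{cases}\min\big\{s^{\frac{2p-2}{2p-1}},\ t^{1-1/p}\big\},&p\le2,\\[1mm] \min\big\{s^{\frac{2p-2}{2p-1}},\ s^{\frac{p-2}{p-1}}t^{\frac1{2p-2}},\ t^{1/2}\big\},&p\ge2.\end{cases}\tag{11}$$

**Step 3. Lower bounds on the modulus.** Let $T\ge1$ and $0<\alpha\le T^{-p}/8$. Let $Q$ and $P$ be supported on $\{0,Ty_0\}$, with masses $T^{-p}/8$ and $T^{-p}/8+\alpha$ at $Ty_0$. Both lie in $\mathcal P_p$, and direct computation gives
$$\mathrm{Ent}(P)-\mathrm{Ent}(Q)\ge\frac{\alpha T}2,\qquad W_1=\alpha T,\qquad\mathrm{Div}=\alpha^2T,\qquad\mathrm{Hel}^2\le16\alpha^2T^p .$$
Therefore
$$\omega(s,t)\ge\tfrac1{16}\min\{T^{1-p},\ \sqrt t\,T^{1-p/2},\ sT^{\iota}\},\tag{12}$$
where $\iota=0$ in case (i) and $\iota=1/2$ in case (ii).

In case (i), take $T=1$ if $p\ge2$ and $T=t^{-1/p}$ otherwise. This gives $\omega(s,t)\asymp\min(s,t^\kappa)$.

In case (ii), put $T_1=s^{-2/(2p-1)}$. The following choices give the lower bounds in (11):

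- $T=\max(T_1,t^{-1/p})$ if $p\le2$;
- $T=1$ if $p\ge2$ and $t\le s^2$;
- $T=\min\big(T_1,(t/s^2)^{1/(p-1)}\big)$ if $p\ge2$ and $t>s^2$.

**Step 4. Proof of (i) and (ii).** In both cases $\omega_*\asymp\tau^\kappa$. Up to constants, $\omega_j$ is the minimum of at most three geometric sequences in $j$. When none of their ratios equals one, $\sum_j\omega_j\asymp\max_j\omega_j$.

In case (i) the maximum occurs where $s_j\asymp t_j^\kappa$, and it has order $n^{-\kappa h/(h+\kappa d)}$.

In case (ii) the only ratio that can equal one is that of the middle term in (11), namely $2^{h(p^*-p)/(p-1)}$. If $p>p^*$, the maximum occurs where $t_j\asymp s_j^2$. If $p<p^*$, including $p\le2$, it occurs where $t_j\asymp s_j^{2p/(2p-1)}$. In each case it has order $n^{-\gamma}$. At $p=p^*$ the maximum still has order $n^{-\gamma}$, and the sum has $O(\log n)$ terms. Theorem 1 now gives (i) and (ii).

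**Step 5. Proof of (iii).** The functions $y^le^{-y^2/2}/\sqrt{l!}$ lie in the unit ball of the Gaussian reproducing kernel Hilbert space.

Let $f$ be $1$-Lipschitz with $f(0)=0$. By Jackson's theorem, $f(y)e^{y^2/2}$ is within $C/k$ of a polynomial of degree $k$, uniformly on $[-1,1]$. Expanding in Chebyshev polynomials shows that the absolute values of its coefficients sum to at most $C3^k$. Thus
$$|\nu f|\le C\,\mathrm{Hel}(P,Q)/k+C3^k\sqrt{k!}\,\|P-Q\| .$$
The right side therefore bounds $W_1(P,Q)$, and hence both $\mathrm{Div}(P,Q)$ and the entropy difference.

Take $k=\lfloor c\log n/\log\log n\rfloor$, with $c$ so small that $3^k\sqrt{k!}\le n^{h/(4d)}$. Then
$$\sum_{j\ge J/2}\omega_j\le C/k+Cn^{-h/(4d)} .$$
By Step 2 with $p=2$, we have $\omega(s,t)\le C\sqrt t$. So $\sum_{j<J/2}\omega_j\le Cn^{-1/4}$, and $\omega_*\asymp\sqrt\tau$ by Lemma 1(c). Finally, (10) with $j=\lceil J/2\rceil$ gives $\Delta_n\le C/k$. This proves the upper bound.

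For the lower bound we use the dual form of Bernstein's theorem on the approximation of $|y|$ (see Cai and Low, 2011). For every $k\ge1$ there are laws $P,Q$ on $[-1,1]$ with the same first $k$ moments and $\int|y|\,d\nu\ge c/k$.

Expand the Gaussian kernel in powers of $(y-y')^2$. The terms of order at most $k$ integrate to zero against $\nu\otimes\nu$, so
$$\|P-Q\|^2\le4\sum_{l>k}\frac{2^l}{l!}\le s_J^2\qquad\text{for }k=\lceil C\log n/\log\log n\rceil .$$
Since $\phi(0)=0$, we have $P|y|=4\,\mathrm{Ent}\big(\frac{P+\delta_0}2\big)-\mathrm{Ent}(P)$, and likewise for $Q$. Together with Lemma 1(a), this gives
$$c/k\le5\,\omega(s_J,2)\le C\omega_J .$$
Theorem 1 completes the proof. ∎

*Proof of Corollary 1.* For every $p>1$, the class contains the model of Theorem 2(ii) with $q=1$ and $D=d$. The constant $c$ of Theorem 1 does not depend on $p$, since $M=4$ throughout. Taking $s=1$, $t=1/n$ and $T=n^{1/p}$ in (12) gives $\omega_0\ge n^{-(1-1/p)}/16$. For fixed $n$, let $p\downarrow1$. The minimax excess risk is then at least $c/16$. ∎
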